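# A short proof that bound tightening detects the component-wise maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cabassi, Consolini and Locatelli introduced a bound-tightening algorithm for constraints $x_i\le g(\mathbf x)$ over a box, where each $g$ is continuous, non negative, non decreasing and independent of $x_i$. Their main result is that the algorithm converges to the component-wise maximum of the feasible set, meets a positive tolerance within an explicit number of iterations, and needs one iteration under a superiority condition. We give a shorter, self-contained proof. One invariant settles the superior case, and one inequality gives both convergence and the iteration bound, which must be rounded up to be correct. We also show that the discretized velocity planning problem is solved exactly in linear time when its positive acceleration rate constraints are omitted.

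KEYWORDS: Range Reduction, Monotone Constraints, Superior Functions, Velocity Planning.

## 1 Introduction

Feasibility-based range reduction shrinks a box without losing feasible points. If every constraint bounds one variable from above by a non decreasing function of the others, the best possible upper bounds themselves form a feasible point. The main result of Cabassi, Consolini and Locatelli [5, Section 3] is that their Algorithm 1 finds this point, after one iteration if the functions are superior and in the limit otherwise. This paper gives a simpler proof of that result, for the same algorithm and under the same assumptions.

The superior case goes back to Dijkstra [9] and Knuth [12]. A standard proof for Knuth's algorithm shows by induction that each extracted value is optimal, by cutting a hypothetical better derivation tree (see [11, Theorem 2]). The proof in [5] has two stages. It first orders the values of explored and unexplored constraints. It then uses superiority again, in an argument by contradiction, to show that no explored constraint is reactivated. We need no derivation trees, and we drop the second stage. The value of a constraint at the time of its selection lies between its two sides at the end of the iteration, so reactivation is irrelevant. The underlying fact, that selected values do not decrease, is classical (see [10, Chapter 8] and [11, Theorem 3]).

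The general case belongs to the theory of chaotic iteration (see [2], and [3] for bound tightening). In [5] it is handled through an auxiliary sum of violations. The decrease of the iterates by this sum is stated without proof, and the argument is invoked a second time for convergence. The later paper [7] obtains the maximum from lattice theory. It proves termination for a different algorithm, whose updates all exceed a positive tolerance, and that argument does not apply here. We use only inequality (7) below, a form of the classical comparison between Gauss–Seidel and Jacobi iterations for monotone maps (see, e.g., [4]). Summing it gives the iteration bound. Passing to the limit gives convergence and the existence of the maximum together. Thus the ingredients are known, and the contribution is to show how few of them are needed.

Section 2 gives the assumptions. Section 3 states and proves the theorem, without using any outside result. Section 4, which is not needed for that proof, treats velocity planning.

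## 2 The class of constraints

Let $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, $\mathbf u\in\mathbb R^n_+$ and $B_{\mathbf u}=[\mathbf 0,\mathbf u]$. A vector $\mathbf x\in B_{\mathbf u}$ is called *feasible* if

$$x_{i_j}\le g_j(\mathbf x)\qquad\forall j\in M. \tag{1}$$

Here $i_j\in N$, and $g_j:B_{\mathbf u}\to\mathbb R$ is continuous and depends only on the variables in a set $K_j\subseteq N\setminus\{i_j\}$. Throughout, we assume that for all $j\in M$ and $\mathbf x,\mathbf y\in B_{\mathbf u}$,

$$g_j(\mathbf x)\ge 0, \tag{2}$$

$$\mathbf x\le\mathbf y\ \Rightarrow\ g_j(\mathbf x)\le g_j(\mathbf y). \tag{3}$$

The *superiority condition*, assumed only where stated, is

$$g_j(\mathbf x)\ge x_i\qquad\forall j\in M,\ i\in K_j,\ \mathbf x\in B_{\mathbf u}. \tag{4}$$

A *component-wise maximum* is a feasible vector $\bar{\mathbf x}$ with $\mathbf x\le\bar{\mathbf x}$ for every feasible $\mathbf x$. There is at most one. It gives the best upper bounds on the variables, and it minimizes every non increasing objective over the feasible set.

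## 3 Detection of the component-wise maximum

The algorithm of [5] keeps a vector $\boldsymbol\gamma$ of upper bounds, a value $\mu_j$ for each constraint, a set $U$ of pending constraints, and the set $E$ of constraints explored in the current iteration.

**Algorithm 1** (data: $\mathbf u$ and a tolerance $\varepsilon\ge0$)

```
 1  γ ← u;  μ_h ← g_h(u) for all h ∈ M;  U ← M
 2  for k = 1, 2, ... do
 3      E ← ∅
 4      while U \ E ≠ ∅ do
 5          select j ∈ U \ E with least μ_j; move j from U to E
 6          if γ_{i_j} > μ_j then
 7              γ_{i_j} ← μ_j
 8              for all h with i_j ∈ K_h:  μ_h ← g_h(γ);  add h to U
 9      ξ^k ← γ;  ρ_k ← max_{j ∈ M} max{0, γ_{i_j} − g_j(γ)}
10      if U = ∅ or ρ_k ≤ ε then stop
```

An *iteration* is one execution of lines 3–10. A *step* is one execution of lines 5–8, and it *explores* the selected constraint. Ties are broken arbitrarily. The following statement collects Lemma 3.1, Observations 3.1–3.2 and Corollary 3.1 of [5].

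**Theorem 3.1** *Let the functions $g_j$ be continuous and satisfy (2)–(3). Then the component-wise maximum $\bar{\mathbf x}$ exists, and $\boldsymbol\gamma\ge\bar{\mathbf x}$ throughout Algorithm 1. Moreover:*

1. *if (4) holds, the algorithm stops after one iteration, with $\boldsymbol\xi^1=\bar{\mathbf x}$;*
2. *if $\varepsilon>0$, it performs at most $\max\{1,\lceil\sum_i u_i/\varepsilon\rceil\}$ iterations;*
3. *if $\varepsilon=0$, either it stops with $\boldsymbol\xi^k=\bar{\mathbf x}$, or $\boldsymbol\xi^k\to\bar{\mathbf x}$.*

In [5] the second bound is printed as $\sum_i u_i/\varepsilon$. Example 3.1 shows that the rounding is necessary. We begin with the usual invariants of constraint propagation.

**Lemma 3.1** *The vector $\boldsymbol\gamma$ stays in $B_{\mathbf u}$ and never increases. Before and after each step:*

(a) *$\mu_h=g_h(\boldsymbol\gamma)$ for all $h\in M$;*

(b) *$\mathbf x\le\boldsymbol\gamma$ for every feasible $\mathbf x$;*

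(c) *every constraint violated by $\boldsymbol\gamma$ is in $U$.*

*Proof.* All of this holds initially. By (a), the step exploring $j$ performs

$$\gamma_{i_j}\leftarrow\min\{\gamma_{i_j},\,g_j(\boldsymbol\gamma)\}. \tag{5}$$

This keeps $\boldsymbol\gamma$ in $B_{\mathbf u}$ by (2), and line 8 restores (a). Property (b) is preserved because $x_{i_j}\le g_j(\mathbf x)\le g_j(\boldsymbol\gamma)$. As for (c), constraint $j$ holds after its step, since $i_j\notin K_j$. A satisfied constraint can become violated only when its right-hand side changes, and then line 8 puts it in $U$. □

By (b), an iterate or a limit of iterates is the component-wise maximum as soon as it is feasible.

**Observation 3.1** *If (4) holds, then $\boldsymbol\xi^1$ is feasible. Hence $\rho_1=0$, the algorithm stops, and $\boldsymbol\xi^1=\bar{\mathbf x}$.*

*Proof.* In the first iteration $U\setminus E=M\setminus E$, so every constraint is explored. Fix $j$, and let $\lambda$ and $S$ be the values of $\mu_j$ and $M\setminus E$ just before $j$ is selected. At that moment

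$$\mu_h\ge\lambda\qquad\forall h\in S. \tag{6}$$

Each remaining step of the iteration preserves (6). Indeed, it explores a member of $S$, so any value written in line 7 is at least $\lambda$, and by (4) so is every value written in line 8. Since the step exploring $j$ makes $\gamma_{i_j}\le\lambda$, at the end of the iteration

$$\gamma_{i_j}\le\lambda\le\mu_j=g_j(\boldsymbol\gamma).\qquad\square$$

**Observation 3.2** *Whenever iteration $k+1$ is performed,*

$$\xi^{k+1}_{i_j}\le g_j(\boldsymbol\xi^k)\qquad\forall j\in M. \tag{7}$$

*Consequently, for $\varepsilon>0$ there are at most $\max\{1,\lceil\sum_i u_i/\varepsilon\rceil\}$ iterations.*

*Proof.* If $\boldsymbol\xi^k$ satisfies constraint $j$, then (7) follows from $\boldsymbol\xi^{k+1}\le\boldsymbol\xi^k$. Otherwise $j\in U$ by (c). So iteration $k+1$ explores $j$, at some $\boldsymbol\gamma\le\boldsymbol\xi^k$, and (7) follows from (5) and (3).

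By (7), iteration $k+1$ lowers some component by at least $\rho_k$, and $\rho_k>\varepsilon$ by line 10. The total decrease of the components is at most $\sum_i u_i$. Thus, if iteration $T\ge2$ is performed, then $(T-1)\varepsilon<\sum_i u_i$, which gives the bound. □

**Corollary 3.1** *The maximum $\bar{\mathbf x}$ exists. For $\varepsilon=0$, the algorithm stops at $\bar{\mathbf x}$ or converges to it.*

*Proof.* Run the algorithm with $\varepsilon=0$. If it stops, its last iterate is feasible, by line 10 and (c). Otherwise the iterates decrease to a limit in $B_{\mathbf u}$, which is feasible by (7) and continuity. In both cases (b) shows that this vector is the component-wise maximum. □

This completes the proof of Theorem 3.1.

**Remark 3.1** The rule of selecting a least $\mu_j$ was used only in Observation 3.1, so the rest of the theorem holds for any choice in $U\setminus E$. An iteration has at most $m$ steps. It therefore takes $O(m^2)$ comparisons and function evaluations, as in [5, Observation 3.3].

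**Remark 3.2** To preserve (6), it is enough that

$$g_h(\mathbf y)\ge\min\{g_h(\mathbf x),\,y_i\}$$

whenever $\mathbf y\in B_{\mathbf u}$ is obtained from $\mathbf x\in B_{\mathbf u}$ by lowering a component $i\in K_h$. Observation 3.1 therefore holds, with the same proof, under this weaker assumption. Conditions of this kind are known as weak superiority [14] or causality (see, e.g., [13]).

In this generality the intermediate claim of [5], that no explored constraint returns to $U$, is false. Take $\mathbf u=(1,5,5)$ and the constraints $x_3\le\min\{x_1,x_2\}$ and $x_2\le x_1+1$. They are explored in this order, and the second step puts the first constraint back in $U$.

**Example 3.1** Let $\mathbf u=(13,1)$ and $\varepsilon=10$, with constraints

$$x_1\le 12x_2,\qquad x_2\le\max\{0,\,20(x_1-12)\}.$$

Initially $\boldsymbol\mu=(12,20)$. The first iteration sets $\gamma_1=12$ and then $\gamma_2=0$, so $U=\{1\}$ and $\rho_1=12>\varepsilon$. A second iteration is performed, although $\sum_i u_i/\varepsilon=1.4$.

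## 4 Velocity planning with acceleration and NAR constraints

In the discretized problem of [5], $w_i$ is the squared velocity at the $i$-th of $n\ge2$ points of a path. One requires $\mathbf w\in B_{\mathbf u}$, where $u_1=u_n=0$. For constants $a,\delta\ge0$, the acceleration constraints and the negative acceleration rate (NAR) constraints are, respectively,

$$|w_{i+1}-w_i|\le a,\qquad 1\le i<n, \tag{8}$$

$$w_i\le\tfrac12(w_{i-1}+w_{i+1})+\delta,\qquad 1<i<n. \tag{9}$$

Both can be written in the form (1). The travel time is non increasing in $\mathbf w$, so the component-wise maximum is optimal. The positive acceleration rate constraints, which [5] handles by local search, are not considered here.

For $1\le\ell<k\le n$, let

$$P_{\ell,k}(x)=\delta(x-\ell)(k-x)+u_\ell\frac{k-x}{k-\ell}+u_k\frac{x-\ell}{k-\ell}.$$

Formula (10) below is Observation 5.1 of [5], where it is proved by repeated elimination and evaluated in $O(n^2)$ operations. We use instead a reduction to a convex hull, which appears in a more general form in the appendix of Chen and Ding [6].

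**Observation 4.1** *The component-wise maximum in $B_{\mathbf u}$ under (9) alone is*

$$w_i^*=\min\Big\{u_i,\ \min_{\ell<i<k}P_{\ell,k}(i)\Big\}, \tag{10}$$

*where an empty minimum is $+\infty$. It can be computed in $O(n)$ arithmetic operations.*

*Proof.* Put $z_i=w_i+\delta i^2$ and $v_i=u_i+\delta i^2$. Then (9) says that the sequence $\mathbf z$ is convex, and $P_{\ell,k}(x)+\delta x^2$ is the chord joining $(\ell,v_\ell)$ and $(k,v_k)$. Every convex sequence $\mathbf z\le\mathbf v$ lies below each chord between its endpoints, so $z_i\le w_i^*+\delta i^2$.

The lower convex hull of the points $(i,v_i)$ defines one such sequence. Its value at $i$ is $v_i$ or the value of a chord, so it attains this bound for every $i$. The sequence $(\delta i^2)$ is also convex and below $\mathbf v$, which gives $\mathbf w^*\ge\mathbf 0$.

Finally, the lower convex hull of $n$ points sorted by abscissa can be computed in $O(n)$ operations [1]. □

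When (8) and (9) are both imposed, Algorithm 4 of [5] alternates between the two families until a tolerance is met. One exact solution of each subproblem is in fact enough.

**Observation 4.2** *If $\mathbf u$ satisfies (8), then so does $\mathbf w^*$. For arbitrary $\mathbf u$, the component-wise maximum in $B_{\mathbf u}$ under (8)–(9) can be computed exactly in $O(n)$ arithmetic operations.*

*Proof.* Let $\ell<k$ be the abscissas of consecutive vertices of the lower hull. Between them $\mathbf w^*$ agrees with the concave function $P_{\ell,k}$. Also $\mathbf w^*\le\mathbf u$, with equality at $\ell$ and $k$. Hence, for $\ell\le i<k$,

$$u_k-u_{k-1}\le w_k^*-w_{k-1}^*\le w_{i+1}^*-w_i^*\le w_{\ell+1}^*-w_\ell^*\le u_{\ell+1}-u_\ell .$$

This proves the first claim.

For arbitrary $\mathbf u$, first apply the two passes of [8]:

- set $u_{i+1}\leftarrow\min\{u_{i+1},u_i+a\}$ for $i=1,\dots,n-1$;
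- set $u_i\leftarrow\min\{u_i,u_{i+1}+a\}$ for $i=n-1,\dots,1$.

These updates have the form (5), so they lose no feasible point. The first pass enforces all inequalities $u_{i+1}\le u_i+a$. The second preserves them, because a lowered $u_i$ equals $u_{i+1}+a$, and it enforces $u_i\le u_{i+1}+a$. The new $\mathbf u$ thus satisfies (8). The vector $\mathbf w^*$ computed from it satisfies (8)–(9), and by Observation 4.1 it dominates every feasible point. □

## 5 Conclusions

For continuous, non negative and non decreasing constraint functions, the bound-tightening theorem of [5] follows from the usual invariants and two inequalities. Inequality (6) gives feasibility after one iteration in the superior case. Inequality (7) gives the iteration bound, convergence and the existence of the maximum. In the velocity planning application, the subproblem with acceleration and NAR constraints needs only two passes and one convex hull. These arguments do not cover positive acceleration rate constraints, which are not monotone upper bounds.
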